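# The Price of Incentive Compatibility for Balanced Representation in School Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced representation, introduced by Sun and Yokoo, asks a school to maximize the minimum selection ratio over all type combinations. Their choice function can reward a student for hiding some of her types. This paper determines how much balance a single school can keep if hiding must never pay and priorities within each combination must be respected.

We prove a coupon-collector lower bound on the school's capacity when type combinations are drawn independently of priorities. It holds for all quotas and for randomized choice functions. We match it asymptotically with a deterministic polynomial-time choice function, assuming independent and equally frequent types, a growing number of types, a large applicant pool, and limited reserves. For example, with $k$ equally likely combinations and no reserves, representing all of them with high probability takes $(\frac12+o(1))k\ln k$ seats rather than $k$. For arbitrary instances, we show that a family of combinations can be guaranteed the Sun–Yokoo ratio in aggregate if and only if it is closed under adding types. One polynomial-time choice function gives this guarantee to all such families at once.

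## 1 Introduction

Many admission systems reserve seats for students of particular types, such as low income or minority status. Since a student may have several types, a school can fill every quota and still exclude an entire type combination, or *group*. Sun and Yokoo [12] address this problem with *balanced representation*: among the selections that best fill the quotas, the school maximizes the smallest fraction admitted from any group.

This objective treats groups as known. In the Brazilian and Indian systems that motivate it, students decide which of their types to declare [1, 11]. Claiming a type requires evidence, but omitting one does not. The standard requirement in these settings is therefore *incentive compatibility*: nobody should obtain a seat by hiding types. Balanced representation conflicts with it, because a student ranked low in her own group may be ranked high in a group with fewer types.

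We study how far the results of Sun and Yokoo can be strengthened to include this requirement. Call a choice function *admissible* if it is incentive compatible and respects priorities within each group. The latter condition is the weakest of their fairness notions. Our contributions are as follows.

First, we design the *best-claim* choice function. It is deterministic, admissible, non-wasteful and maximally diverse, and it runs in polynomial time.

Second, we prove a lower bound for all admissible choice functions when students' groups are independent draws from a common distribution. To meet given targets with high probability, the school needs about as many seats as a coupon collector needs draws to meet the targets of all subsets of a random student's types.

Third, we show that the two results match, including the leading constant, in large random markets with limited reserves. Each student holds each of $t$ types independently with a fixed probability $p$, and $t\to\infty$. We determine the best attainable fraction of the Sun–Yokoo ratio. Table 1 shows the capacity at which this fraction becomes positive.

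| | Balanced representation | Best admissible function | Priority alone |
|---|---|---|---|
| $p<1/2$ | $k$ | $c_p\,k\ln\ln k$ | $\Omega(p^{-t})$ |
| $p=1/2$ | $k$ | $\frac12 k\ln k$ | $k\ln k$ |
| $p>1/2$ | $k$ | $c_p(1-p)^{-t}\ln t$ | $c_p(1-p)^{-t}\ln t$ |

*Table 1: Asymptotic capacity needed to represent all $k=2^t$ groups with high probability, in a large pool without reserves. Here $c_p=\max_{j\in\mathbb N}j\theta^j$, where $\theta=\min(p,1-p)/\max(p,1-p)$.*

Fourth, we identify what can be kept without loss on every instance. An admissible, non-wasteful and maximally diverse choice function can give the full Sun–Yokoo ratio to every family of groups that is closed under adding types. This covers each type and all unions and intersections of types. No other family can be guaranteed even one seat.

## 2 Related Work

Sönmez and Yenmez [11] introduced smart reserves for overlapping types, and Aziz and Sun [2] extended them to multiple ranks of quotas. Sun and Yokoo [12] added balanced representation, characterized the resulting choice function, and showed that it is not substitutable. They do not consider the reporting of types. Carvalho, Pradelski and Williams [5] also study proportional representation of intersectional groups, and show that policies treating each dimension separately almost never achieve it.

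The closest work on incentives is by Aygün and Bó [1]. They formulated incentive compatibility and showed that Brazil's practice of setting seats aside for each combination violates it. They also gave an incentive compatible alternative for quotas fixed in advance. Example 1 and Theorem 4(a) use the kind of manipulation they identified. In our setting, entitlements themselves move with the reports, and the question is how much balance any rule can attain. We know of no earlier bounds on this quantity. Misreporting has also been studied for lotteries that select citizens' assemblies [6], where there is no priority order.

Our constructions draw on several known ideas. We run the greedy procedure of [2, 11] on a modified order. Ranking students by within-group percentile is Adams's apportionment method [3]. Crediting an agent with her best available report is the idea behind the revelation principle under partial verification [7]. It does not by itself give incentive compatibility here, since a report also changes the scores of competitors. The score in Section 8 is an isotonic regression [4] of priority indicators, as in isotonic distributional regression [8].

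## 3 Model

We use the single-school model of [12]. The students are $S=\{1,\dots,n\}$, and a smaller index means a higher priority. The school has capacity $q$, and $T$ is a set of $t$ types. A *profile* $x$ assigns a set $x_i\subseteq T$ to each student. Each of the $k=2^t$ subsets $u\subseteq T$ is a *group*, with members $S_u=\{i:x_i=u\}$ and size $n_u$. For a family $W$ of groups, let $S_W=\bigcup_{u\in W}S_u$.

*Ranked quotas* specify how many seats of each rank are reserved for each type. Let $R$ be the total number of reserved seats. There are also $q$ general seats, which have the largest rank. The *ranked reservation graph* joins each student to all general seats and to the seats reserved for her types. The *signature* of a matching lists the numbers of seats it uses of rank $1,2,\dots$. A matching of size $\min(q,n)$ is *rank-maximal* if its signature is lexicographically largest among matchings of that size.

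Let $\mathcal B(x)$ be the family of student sets of rank-maximal matchings. For $Y\subseteq S$, define the *minimum selection ratio* and its optimum by
$$\rho(Y,x)=\min_{u:\,n_u>0}\frac{|Y\cap S_u|}{n_u},\qquad \alpha^*(x)=\max_{Y\in\mathcal B(x)}\rho(Y,x).$$

We need the following standard exchange property.

**Lemma 1.** *If $Y,Y'\in\mathcal B(x)$ and $i\in Y'\setminus Y$, then there is $j\in Y\setminus Y'$ such that both $Y-j+i$ and $Y'-i+j$ belong to $\mathcal B(x)$.*

*Proof.* Take rank-maximal matchings $M,M'$ for $Y,Y'$. The component of $M\triangle M'$ containing $i$ is a path starting at $i$. If it ends at a student $j$, then $j\in Y\setminus Y'$. Switching both matchings along the path preserves the seats they use.

Otherwise, the path ends at a seat $z$ used only by $M'$. Since $|M|=|M'|$, another component is a path from a student $j\in Y\setminus Y'$ to a seat $z'$ used only by $M$. Switch both matchings along both paths. One matching replaces $z'$ by $z$, and the other replaces $z$ by $z'$. Neither signature can improve, so $z$ and $z'$ have equal rank and both new matchings are rank-maximal. ∎

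## 4 Properties of a Choice Function

Fix $n$, $q$ and the quotas. A *choice function* maps each profile $x$ to a set $Ch(x)$ of at most $q$ students. It is *non-wasteful and maximally diverse* if $Ch(x)\in\mathcal B(x)$ for all $x$. It satisfies *balanced representation* if, in addition, $\rho(Ch(x),x)=\alpha^*(x)$.

Write $(v,x_{-i})$ for the profile in which $x_i$ is replaced by $v$. Student $i$ *hides types* if she reports some $v\subsetneq x_i$.

**Definition 1 (Incentive Compatibility [1, 11]).** A choice function is incentive compatible if $i\in Ch(v,x_{-i})$ implies $i\in Ch(x)$ whenever $v\subseteq x_i$.

**Definition 2 (Admissibility).** A choice function *respects priorities within groups* if $i\in Ch(x)$, $j<i$ and $x_j=x_i$ imply $j\in Ch(x)$. It is *admissible* if it is also incentive compatible.

A randomized choice function is admissible if every realization selects at most $q$ students and respects priorities within groups, and hiding types never increases a student's probability of selection.

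**Example 1.** A school has two seats and no reserves. Students $1,2,3$ have a single type, and student $4$ has none. Balanced representation requires one student from each group, so the choice function of [12] selects $\{1,4\}$. If student $2$ hides her type, the groups become $\{1,3\}$ and $\{2,4\}$, and it selects $\{1,2\}$. Hence it is not incentive compatible.

## 5 Design of an Admissible Choice Function

In this section, we first give conditions under which selection by scores is admissible. We then define scores that meet these conditions.

### 5.1 Selection by Scores

Suppose each student has a score $\sigma_i(x)$. Write $j\lhd_x i$ if $(\sigma_j(x),j)$ is lexicographically smaller than $(\sigma_i(x),i)$.

> **Algorithm 1: Selection by Scores**
>
> **Input:** a profile $x$ and its scores. **Output:** a set of students $Y$.
>
> 1. Set $Y\leftarrow\emptyset$.
> 2. For each student $i$ in the order $\lhd_x$, add $i$ to $Y$ if some member of $\mathcal B(x)$ contains $Y+i$.
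> 3. Return $Y$.

The test in step 2 is a minimum-cost flow problem with lower bounds, so it takes polynomial time.

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) Its output belongs to $\mathcal B(x)$. The output contains every initial segment of $\lhd_x$ that is contained in a member of $\mathcal B(x)$.*

*(b) It respects priorities within groups if $\sigma_j\le\sigma_i$ whenever $j<i$ and $x_j=x_i$.*

*(c) It is incentive compatible if $j\lhd_x i$ implies $j\lhd_{x'}i$ whenever $x'$ arises from $x$ by student $i$ hiding types.*

*Proof.* The output $Y$ lies in some member of $\mathcal B(x)$. Every student in that member passes the test, so the two sets are equal. Every student in an initial segment as in (a) also passes. This proves (a). Next,
$$i\notin Y,\quad j\in Y,\quad Y-j+i\in\mathcal B(x)\quad\Longrightarrow\quad j\lhd_x i,\tag{1}$$
since otherwise $i$ would have passed the test. Members of a group are interchangeable in the graph, so (1) gives (b).

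For (c), let $Y'$ be the output at $x'$, and suppose $i\in Y'\setminus Y$. Hiding only deletes edges at $i$, so a rank-maximal matching for $Y$ survives. Thus the optimal signature is unchanged, and $Y\in\mathcal B(x')\subseteq\mathcal B(x)$. Take $j$ from Lemma 1 applied at $x'$. Then (1) at $x$ gives $j\lhd_x i$, while (1) at $x'$ gives $i\lhd_{x'}j$. This contradicts the assumption. ∎

### 5.2 The Best-Claim Choice Function

**Definition 3 (Best Claim).** The *claim* of student $i$ in group $v$ and her score are
$$\pi_v(i)=\frac{|\{j\in S_v:j<i\}|}{|S_v\cup\{i\}|},\qquad \sigma_i=\min_{v\subseteq x_i}\pi_v(i).$$
The *best-claim function* is Algorithm 1 with these scores. For $\alpha\in(0,1]$, let $Z_\alpha=\{i:\sigma_i<\alpha\}$.

Thus $Z_\alpha$ consists of the students who, under some available report, would be owed a seat at selection ratio $\alpha$. It contains the top $\lceil\alpha n_u\rceil$ students of every group $u$.

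**Example 2.** The motivating instance of [12] has $100$ seats, with $25$ reserved for each of two types $t_1,t_2$. The groups $\emptyset,\{t_1\},\{t_2\},\{t_1,t_2\}$ have $50$ students each and are ranked in this order. A student with $r$ members of her group above her has claim $r/50$ there, and claim $50/51$ in every proper subset. Her score is therefore $r/50$. The best-claim function selects $25$ students from each group, which is the balanced outcome.

**Theorem 1.** *The best-claim function is admissible, non-wasteful and maximally diverse, and it runs in polynomial time. Its minimum selection ratio at $x$ is at least $\alpha$ under either of the following conditions.*

*(a) Some member of $\mathcal B(x)$ contains $Z_\alpha$.*

*(b) Some deterministic, admissible, non-wasteful and maximally diverse choice function has minimum selection ratio at least $\alpha$ at $x$ and at every profile obtained from $x$ by one student hiding types.*

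*Proof.* **Diversity and Priorities:** Claims are nondecreasing in the index within a group, so parts (a) and (b) of Lemma 2 apply.

**Incentive Compatibility:** Let $i$ change her report from $u$ to $v\subsetneq u$, and mark quantities at the new profile with primes. Her own claims do not depend on her report, so $\sigma_i'\ge\sigma_i$. Let $j\lhd_x i$, and choose $w\subseteq x_j$ with $\sigma_j=\pi_w(j)$. We show that $j\lhd_{x'}i$. This is immediate if $\pi'_w(j)\le\pi_w(j)$, which covers the first three cases below.

- If $w\notin\{u,v\}$, the claim $\pi_w(j)$ does not change.
- If $w=v$ and $j<i$, its denominator grows and its numerator does not change.
- If $w=u$ and $j>i$, it changes from $r/N$ to $(r-1)/(N-1)$ for some $1\le r<N$, so it decreases.
- If $w=v$ and $j>i$, then $\pi_v(j)$ has a weakly larger numerator and a weakly smaller denominator than $\pi_v(i)$. Hence $\sigma_j\ge\pi_v(i)\ge\sigma_i$, contradicting $j\lhd_x i$.
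- If $w=u$ and $j<i$, then every $w'\subseteq v$ is a proper subset of $x_j$. So $\pi'_{w'}(j)$ has a weakly smaller numerator and a weakly larger denominator than $\pi'_{w'}(i)$. Hence $\sigma'_j\le\sigma'_i$ and $j\lhd_{x'}i$.

Lemma 2(c) now applies.

**Selection Ratio:** The set $Z_\alpha$ is an initial segment of $\lhd_x$, so under (a) all of it is selected. Under (b), take $i\in Z_\alpha$ and $v\subseteq x_i$ with $\pi_v(i)<\alpha$. At $(v,x_{-i})$, the other function selects more members of $v$ than there are members above $i$, so it selects $i$. By incentive compatibility, it selects $i$ at $x$. Its output at $x$ thus contains $Z_\alpha$, which gives (a).

**Running Time:** If fewer than $2^{|x_i|}$ subsets of $x_i$ have members, then $\sigma_i=0$. Otherwise there are at most $n$ claims to compare. ∎

## 6 Lower Bound Based on Coupon Collecting

Example 1 ranks one group entirely above another. We now show that incentive compatibility is costly even when groups and priorities are unrelated.

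Let $\mu$ be a distribution on groups with full support, and let $X_1,X_2,\dots$ be independent draws from $\mu$. The *random market* is the profile $X=(X_1,\dots,X_n)$. Fix an integer target $d_v\ge1$ for each group. A selection *succeeds* if it contains at least $d_v$ members of every group $v$.

**Definition 4 (Cover Time).** The cover time $C_u$ is the least $m$ such that every $v\subseteq u$ occurs at least $d_v$ times among $X_1,\dots,X_m$.

Splitting the draws into two independent blocks shows that, for integers $m,m'\ge0$,
$$\Pr[C_u>m+m']\le\Pr[C_u>m]\,\Pr[C_u>m'].\tag{2}$$

A choice function that is allowed to fail occasionally might place its failures at the profiles that deviating students would create. The next theorem shows that this saves little capacity.

**Theorem 2.** *Suppose an admissible, possibly randomized, choice function succeeds in the random market with probability $P$. Then the following bounds hold for any quotas.*

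*(a) For any numbers $\tau_u\ge0$,*
$$q\ge\sum_u\mu(u)\,\tau_u\bigl(P-\Pr[C_u<\tau_u]\bigr).$$

*(b) We have*
$$q\ge\Bigl(1-\sqrt{2(1-P)}\Bigr)\sum_u\mu(u)\,\mathbb E[C_u].$$

*(c) If $\mu$ is uniform and all targets equal $1$, then, with $H_m$ the $m$-th harmonic number,*
$$q\ge P\sum_u H_{2^{|u|}}\ge \frac P2\,k\ln k.$$

*Proof.* Let $\varphi_i(x)$ be the probability that $i$ is selected at $x$, and let $e(x)$ be the probability of success at $x$. Thus $P=\mathbb E[e(X)]$. Let $G_i^u$ be the family of groups $v\subseteq u$ that occur fewer than $d_v$ times among $X_1,\dots,X_{i-1}$.

**Averaging over Deviations:** Let $i\le n$ and $v\in G_i^u$. At $(v,X_{-i})$, student $i$ is among the top $d_v$ members of $v$, so every successful realization selects her. Therefore
$$\varphi_i(u,X_{-i})\ge\varphi_i(v,X_{-i})\ge e(v,X_{-i}).$$
Average this over $v\in G_i^u$ with weights $\mu(v)/\mu(G_i^u)$. Since $G_i^u$ is determined by $X_{-i}$, and $X_i$ is an independent draw from $\mu$, we obtain
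$$\mathbb E[\varphi_i(u,X_{-i})]\ge\mathbb E\left[e(X)\frac{\mathbf 1\{X_i\in G_i^u\}}{\mu(G_i^u)}\right],$$
where the fraction is $0$ if $G_i^u$ is empty. Define
$$\Lambda_u=\sum_{i\ge1}\frac{\mathbf 1\{X_i\in G_i^u\}}{\mu(G_i^u)}.$$
When $e(X)>0$, all terms with $i>n$ vanish. At most $q$ students are selected, so
$$q\ge\sum_{i\le n}\sum_u\mu(u)\,\mathbb E[\varphi_i(u,X_{-i})]\ge\sum_u\mu(u)\,\mathbb E[e(X)\Lambda_u].\tag{3}$$

**Relation to Cover Times:** Call draw $i$ *useful* for $u$ if $X_i\in G_i^u$. Let $\mathcal H_u$ be the sequence of values of the useful draws, without their times. Given $\mathcal H_u$, the wait for each useful draw is geometric with mean $1/\mu(G)$, where $G$ is the family of subsets of $u$ still below target. These waits sum to $C_u$, so
$$\Lambda_u=\mathbb E[C_u\mid\mathcal H_u].\tag{4}$$

**Part (a):** Since $0\le e\le1$, we have $e\Lambda_u\ge e\tau_u-(\tau_u-\Lambda_u)^+$. By (4) and Jensen's inequality,
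$$\mathbb E[(\tau_u-\Lambda_u)^+]\le\mathbb E[(\tau_u-C_u)^+]\le\tau_u\Pr[C_u<\tau_u].$$
Substituting into (3) gives the bound.

**Part (b):** By (4) and (2),
$$\mathbb E[\Lambda_u^2]\le\mathbb E[C_u^2]\le2\sum_{m,m'\ge0}\Pr[C_u>m+m']\le2\,\mathbb E[C_u]^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E[(1-e)\Lambda_u]\le\sqrt{2(1-P)}\,\mathbb E[C_u]$. Now use $\mathbb E[\Lambda_u]=\mathbb E[C_u]$ in (3).

**Part (c):** At successive useful draws, $|G_i^u|$ equals $2^{|u|},2^{|u|}-1,\dots,1$. Hence $\Lambda_u=kH_{2^{|u|}}$ almost surely. Finally, $\sum_uH_{2^{|u|}}\ge\sum_u|u|\ln2=\frac12k\ln k$. ∎

**Example 3.** Take three types, eight equally likely groups, no reserves and a large pool. Balanced representation needs eight seats to represent every group. The sum in part (c) exceeds $14.46$, so an admissible function needs at least $15$ seats to do so with probability $0.97$.

The assumption on priorities cannot be dropped from Theorem 2. Without reserves and with $q\le n$, list the students group by group and sample them at spacing $n/q$ from a uniformly random offset. Each student is selected with probability $q/n$ whatever she reports, and each group $u$ receives at least $\lfloor qn_u/n\rfloor$ seats.

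## 7 Tight Bounds for Independent Types

In this section, $\mu(u)=p^{|u|}(1-p)^{t-|u|}$ for a fixed $p\in(0,1)$, and all limits are taken as $t\to\infty$. With $\theta$ and $c_p$ as in Table 1, define a scale $K$, a constant $c$ and a function $g$ as follows.

| | $K$ | $c$ | $g(\lambda)$ |
|---|---|---|---|
| $p<1/2$ | $k\ln t$ | $c_p$ | $1-\lambda$ |
| $p=1/2$ | $k\ln k$ | $1/2$ | $1-\lambda+\lambda\ln\lambda$ |
| $p>1/2$ | $(1-p)^{-t}\ln t$ | $c_p$ | $1-\lambda+\lambda\ln\lambda$ |

We show that, with $\gamma K$ seats and limited reserves, the best attainable fraction of $\alpha^*$ is $0$ if $\gamma\le c$. Otherwise it is the root $\lambda\in(0,1)$ of $\gamma g(\lambda)=c$.

### 7.1 Estimating Cover Times

For $b>a>0$, let $J(a,b)=b-a-a\ln(b/a)$, and let $J(0,b)=b$. As $b$ increases from $a$, this function increases from $0$ to infinity. If $p\ge1/2$, let $\beta(a)$ be the solution $b>a$ of $J(a,b)=c$. If $p<1/2$, let $\beta(a)=a+c$. In both cases $\beta$ is continuous and $\beta(0)=c$.

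**Lemma 3.** *Fix $a\ge0$ and $\varepsilon>0$, and use the targets $d_v=\lfloor aK\mu(v)\rfloor+1$.*

*(L) There are numbers $\tau_u\ge0$ with $\sum_u\mu(u)\tau_u\ge(\beta(a)-\varepsilon)K$ for large $t$ and $\max_u\Pr[C_u<\tau_u]\to0$.*

*(U) There are positive integers $\tau_u$ with $\sum_u\mu(u)\tau_u\le(\beta(a)+\varepsilon)K$ for large $t$ and $\max_u\Pr[C_u>\tau_u]\to0$.*

*Proof.* Put $y_v=K\mu(v)$. For an integer $\tau$, let
$$F_v(\tau)=\Pr[\mathrm{Bin}(\tau,\mu(v))\le ay_v],\qquad L_u(\tau)=\sum_{v\subseteq u}F_v(\tau).$$
Thus $F_v(\tau)$ is the probability that $v$ is below target after $\tau$ draws. Multinomial counts are negatively associated [9]. In particular, the probability that several counts all reach given thresholds is at most the product of the individual probabilities. This fact and the union bound give
$$\Pr[C_u\le\tau]\le e^{-L_u(\tau)},\qquad \Pr[C_u>\tau]\le L_u(\tau).\tag{5}$$
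The Chernoff bound states that, for every $\xi>0$,
$$F_v(\tau)\le\exp\bigl(\xi ay_v-(1-e^{-\xi})\tau\mu(v)\bigr).\tag{6}$$

Fix $b>a$ and write $J=J(a,b)$. Taking $e^\xi=b/a$, or $\xi\to\infty$ if $a=0$, gives the upper bound in
$$e^{-(J+o(1))y_v}\le F_v(\lceil bK\rceil)\le e^{-Jy_v}.\tag{7}$$
The lower bound holds when $y_v\to\infty$ and $\mu(v)\to0$. To see this, put $\tau=\lceil bK\rceil$ and $s=\lfloor ay_v\rfloor$, and apply Stirling's formula to
$$F_v(\tau)\ge\frac{((\tau-s)\mu(v))^s}{s!}\,(1-\mu(v))^\tau.$$

When $p\ne1/2$, fix $j^*\ge1$ with $j^*\theta^{j^*}=c$. Since $j\le c\theta^{-j}$ for all $j$, every fixed $z>c$ satisfies
$$\sum_{j\ge0}t^{\,j-z\theta^{-j}}\le\sum_{j\ge0}t^{-(z-c)\theta^{-j}}\to0.\tag{8}$$
For every fixed $z<c$, uniformly over $|u|\ge t/3$,
$$\binom{|u|}{j^*}t^{-(z+o(1))\theta^{-j^*}}=t^{(c-z)\theta^{-j^*}+o(1)}\to\infty.\tag{9}$$

Finally, call $u$ *central* if $\bigl||u|-t/2\bigr|\le t^{2/3}$. By Chebyshev's inequality, all but $o(k)$ groups are central. In each case below, the probability bounds follow from (5), and any unspecified $\tau_u$ in (L) is $0$.

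**Case $p=1/2$:** Here $y_v=\ln k$. By (7), $L_u(\lceil bK\rceil)=2^{|u|}k^{-J+o(1)}$, which is $k^{1/2-J+o(1)}$ for central $u$.

For (L), give central groups $\tau_u=\lceil bK\rceil$ with $b$ slightly below $\beta(a)$. For (U), give them the same expression with $b$ slightly above $\beta(a)$. Give the other groups $\lceil BK\rceil$, for a constant $B$ with $J(a,B)>1$. These groups have total probability $o(1)$.

**Case $p>1/2$:** Here $y_v=\theta^{-|v|}\ln t$, and there are at most $t^j$ groups with $j$ types. If $b>\beta(a)$, then (7) and (8) give $L_u(\lceil bK\rceil)\to0$ uniformly in $u$. If $a<b<\beta(a)$, then (7) and (9) give $L_u(\lceil bK\rceil)\to\infty$ uniformly over $|u|\ge t/3$. Those groups have total probability $1-o(1)$. Taking $\tau_u=\lceil bK\rceil$ with $b$ close to $\beta(a)$ proves (U) and (L), respectively.

**Case $p<1/2$:** Removing $j$ types from $u$ gives a group of probability $\theta^{-j}\mu(u)$. For central $u$,
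$$k\mu(u)=(4p(1-p))^{t/2}e^{o(t)}=e^{-\Omega(t)}.\tag{10}$$
Fix a small $\delta>0$.

For (L), take $0<b<c$ and give each central group $\tau_u=\lceil b\ln t/\mu(u)\rceil$. A subset $v$ with $j^*$ fewer types has
$$F_v(\tau_u)\ge(1-\mu(v))^{\tau_u}=t^{-(b+o(1))\theta^{-j^*}},$$
so $L_u(\tau_u)\to\infty$ by (9).

Next, call $u$ *heavy* if $\mu(u)\ge1/k$. By (10), no central group is heavy for large $t$. The groups that are not heavy have total probability at most
$$\sum_u\sqrt{\mu(u)/k}=\left(\frac{\sqrt p+\sqrt{1-p}}{\sqrt2}\right)^t\to0.$$
Give each heavy group $\tau_u=\lfloor(1-\delta)aK\rfloor$. If $a>0$, then $C_u<\tau_u$ requires more than $ay_u$ occurrences of $u$ in $\tau_u$ draws. Since $y_u\ge\ln t$, this has probability $o(1)$ by Chebyshev's inequality. In total,
$$\sum_u\mu(u)\tau_u\ge\bigl(b+(1-\delta)a-o(1)\bigr)K.$$

For (U), take $b>c$ and again give each central group $\tau_u=\lceil b\ln t/\mu(u)\rceil$. By (10), $K/\tau_u=e^{-\Omega(t)}$. Hence (6) with $\xi=t$ gives $F_v(\tau_u)\le\exp(-(1-o(1))\tau_u\mu(v))$, uniformly in $u$ and $v$. So $L_u(\tau_u)\to0$ by (8).

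For the remaining groups, fix $\xi>0$ so small that $\kappa=1-e^{-\xi}\ge\xi/(1+\delta)$, and set
$$\tau_u=\left\lceil(1+\delta)aK+\frac{b\ln t}{\kappa\,\mu(u)}\right\rceil.$$
By (6), a subset with $j$ fewer types has $F_v(\tau_u)\le t^{-b\theta^{-j}}$, so (8) applies again. Only $o(k)$ groups are not central, and therefore
$$\sum_u\mu(u)\tau_u\le\bigl(b+(1+\delta)a+o(1)\bigr)K.$$
Choosing $b$ close to $c$ and $\delta$ small proves both statements. ∎

### 7.2 The Optimal Selection Ratio

**Theorem 3.** *Fix $p,\lambda\in(0,1)$ and $\gamma>0$. Let $t\to\infty$, with $n\min_u\mu(u)/t\to\infty$ and $q=(\gamma+o(1))K$.*

*(a) Suppose $\gamma g(\lambda)<c$. For any quotas, every admissible, possibly randomized, choice function has minimum selection ratio below $\lambda q/n$ with probability at least $\varepsilon_0-o(1)$. Here $\varepsilon_0>0$ depends only on $p,\lambda,\gamma$.*

*(b) For any quotas, every such function represents all $k$ groups with probability at most $\gamma/c+o(1)$.*

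*(c) Suppose $\gamma g(\lambda)>c$ and $R\le\lambda pq/2$. Then the best-claim function has minimum selection ratio at least $\lambda q/n$ with probability $1-o(1)$.*

*(d) If $R\le pq/2$, then $\alpha^*(X)=(1-o(1))q/n$ with probability $1-o(1)$.*

*Proof.* The assumptions give $k=o(q)$ and $q=o(n)$. By the Chernoff bound and a union bound over the $2^t$ groups, with probability $1-o(1)$,
$$n_v=(1+o(1))\,n\mu(v)\quad\text{uniformly in }v.\tag{11}$$
Moreover, $\beta(\lambda\gamma)-\gamma$ has the same sign as $c-\gamma g(\lambda)$. For $p<1/2$ the two expressions are equal. For $p\ge1/2$ this follows from $J(\lambda\gamma,\gamma)=\gamma g(\lambda)$.

**Lower Bounds:** For the targets of Lemma 3, Theorem 2(a) and statement (L) give
$$P\le\gamma/\beta(a)+o(1).$$
Taking $a=0$ proves (b). For (a), choose $0<a<\lambda\gamma$ with $\beta(a)>\gamma$. Under (11), a selection with ratio at least $\lambda q/n$ contains more than $aK\mu(v)$ members of each group $v$, and so succeeds. Thus (a) holds with $\varepsilon_0=1-\gamma/\beta(a)$.

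**Size of $Z_\alpha$:** For (c), put $\alpha=\lambda q/n$. Choose $a>\lambda\gamma$ and $\varepsilon>0$ with $\beta(a)+\varepsilon<\gamma$. Take the integers $\tau_u$ from (U), and write
$$Q=\sum_u\mu(u)\tau_u\le(\beta(a)+\varepsilon)K,\qquad \delta=\max_u\Pr[C_u>\tau_u]=o(1).$$
Assume (11). If $i\in Z_\alpha$, then some $v\subseteq X_i$ has fewer than $\alpha(n_v+1)\le aK\mu(v)<d_v$ members above $i$. Hence $i\le C_{X_i}$.

We count such indices in two parts. The number with $i\le\tau_{X_i}$ is at most a sum of independent indicators with mean $Q$. It is therefore at most $Q+o(K)$ with probability $1-o(1)$. For the others, the event $C_u\ge i$ is independent of $X_i$. By (2), their expected number is
$$\sum_u\mu(u)\sum_{i>\tau_u}\Pr[C_u\ge i]\le\sum_u\mu(u)\tau_u(\delta+\delta^2+\cdots)=o(K).$$
Markov's inequality now shows that $|Z_\alpha|\le q$ with probability $1-o(1)$.

**Filling the Reserves:** Suppose a set of at most $q$ students contains at least $R$ holders of every type. Extend it to $q$ students, fill all $R$ reserved seats one at a time, and put the remaining students in general seats. This matching is rank-maximal, so the set is contained in a member of $\mathcal B(X)$.

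The set $Z_\alpha$ contains at least a fraction $\alpha$ of each group. By (11), it has at least $(\lambda p-o(1))q\ge R$ holders of every type. Theorem 1(a) now proves (c).

For (d), take the top $\lceil(q-k)n_u/n\rceil$ students of each group. There are at most $q$ of them, including at least $(p-o(1))q\ge R$ holders of every type. Hence $(q-k)/n\le\alpha^*(X)\le q/n$. ∎

We next compare these bounds with a school that ignores types.

**Corollary 1.** *In the setting of Theorem 3, let $p\ge1/2$. Put $c'=1$ if $p=1/2$, and $c'=c$ otherwise. The probability that the top $q$ students have minimum selection ratio at least $\lambda q/n$ tends to $1$ if $\gamma g(\lambda)>c'$, and to $0$ if $\gamma g(\lambda)<c'$. The corresponding threshold for representing all groups is $\gamma=c'$.*

*Proof.* The top $q$ students meet the targets exactly when $C_T\le q$. By the proof of Lemma 3, $L_T(\lceil bK\rceil)$ tends to $0$ if $J(a,b)>c'$, and to infinity if $J(a,b)<c'$. Apply (5) and (11) with $(a,b)$ close to $(\lambda\gamma,\gamma)$. Take $a>\lambda\gamma$ and $b<\gamma$ for the first claim, and the reverse inequalities for the second. For representation, take $a=0$. ∎

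Thus, without reserves and for $p=1/2$, the best admissible function attains the same fraction of $\alpha^*$ as priority alone attains with twice the capacity. For $p>1/2$, it has no first-order advantage over priority alone. For $p<1/2$, its advantage is exponential in $t$, since the top $q$ students include a member of group $T$ with probability at most $qp^t$.

## 8 Upward-Closed Families

We return to arbitrary profiles and quotas. A family $W$ of groups is an *up-set* if $v\in W$ and $u\supseteq v$ imply $u\in W$. The complement of an up-set is a *down-set*. For example, the groups containing both "low income" and "minority" form an up-set.

**Theorem 4.**

*(a) Let $W$ be a family that is not an up-set. For every $\varepsilon>0$ and $N\ge1$, there is an instance without reserves, with $|S_W|=N$ and $\alpha^*\ge1-\varepsilon$, on which every admissible, possibly randomized, choice function selects nobody from $S_W$.*

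*(b) There is a deterministic, admissible, non-wasteful and maximally diverse choice function, computable in polynomial time, such that*
$$|Ch(x)\cap S_W|\ge\alpha^*(x)\,|S_W|\quad\text{for every profile }x\text{ and every up-set }W.$$

*Proof of (a).* Choose $v\in W$ and $u\supsetneq v$ with $u\notin W$. Put the first $q$ students in $u$ and the remaining $N$ in $v$. Rounding up both shares shows that $\alpha^*\ge(q-2)/(q+N)$, which is at least $1-\varepsilon$ for large $q$.

If student $q+1$ belonged to $u$, selecting her would require $q+1$ seats. By incentive compatibility, she is never selected as a member of $v$ either. She has the highest priority in $v$, so no member of $v$ is selected. ∎

*Proof of (b).* For $i\in\{1,\dots,n+1\}$, $\alpha\in[0,1]$ and a family $A$ of groups, let
$$f_i^\alpha(A)=|\{j\in S_A:j<i\}|-\alpha|S_A|.$$
This function is additive over disjoint families. Call a down-set $D$ *$(i,\alpha)$-covered* if $f_i^\alpha(D\cap W)\ge0$ for every up-set $W$. The property is preserved when $i$ increases or $\alpha$ decreases. We run Algorithm 1 with the scores
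$$\sigma_i=\max\{\alpha:\text{some }(i,\alpha)\text{-covered down-set contains }x_i\}.$$
Parts (a) and (b) of Lemma 2 give non-wastefulness, maximal diversity and respect of priorities within groups.

**Incentive Compatibility:** Let $i$ change her report from $u$ to $v\subsetneq u$, giving the profile $x'$. Take a down-set $D\ni u$ that is $(i,\sigma_i)$-covered at $x$. It also contains $v$. For each up-set $W$, the set $S_{D\cap W}$ either stays the same or loses $i$, whose contribution to $f_i^{\sigma_i}$ is $-\sigma_i$. Hence $D$ stays covered, and $\sigma_i'\ge\sigma_i$.

Suppose $i\lhd_{x'}j$. By Lemma 2(c), it suffices to show that $i\lhd_xj$. Take a down-set $D'\ni x_j$ that is $(j,\sigma'_j)$-covered at $x'$.

- If $j<i$, then $\sigma'_j>\sigma'_i$. Since $D'$ is also $(i,\sigma'_j)$-covered at $x'$, it cannot contain $v$, and so it does not contain $u$. Thus $D'$ is $(j,\sigma'_j)$-covered at $x$, and $\sigma_j\ge\sigma'_j>\sigma_i$.
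- If $j>i$, then $\sigma_j'\ge\sigma_i'\ge\sigma_i$. For an up-set $W$, split $(D\cup D')\cap W$ into $D\cap W$ and $D'\cap(W\setminus D)$. At $x$, the function $f_j^{\sigma_i}$ is nonnegative on the first part. It is also nonnegative on the second, because $W\setminus D$ is an up-set containing neither $u$ nor $v$. So $D\cup D'$ is $(j,\sigma_i)$-covered at $x$, and $\sigma_j\ge\sigma_i$.

In both cases $i\lhd_xj$.

**Running Time:** Fix $\alpha$. By additivity, the down-sets maximizing $f_i^\alpha$ are closed under union. Let $D_i$ be the largest one. It is $(i,\alpha)$-covered, since $D_i\setminus W$ is a down-set for every up-set $W$. It also contains every $(i,\alpha)$-covered down-set $D$, since $f_i^\alpha(D\setminus D_i)\ge0$ makes $D\cup D_i$ a maximizer. Therefore
$$\sigma_i\ge\alpha\iff x_i\in D_i.\tag{12}$$
Deciding (12) is a maximum-weight closure problem on the groups that have members, which reduces to minimum cut [10]. Each score is a fraction with denominator at most $n$, so all scores can be found in polynomial time.

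**Selection Ratio:** We may assume $\alpha=\alpha^*(x)>0$. Let $Y^*\in\mathcal B(x)$ attain this ratio, and let $Z=\{i:\sigma_i<\alpha\}$. We have $D_1\subseteq\dots\subseteq D_{n+1}=2^T$ and $S_{D_1}=\emptyset$. Hence every student's group lies in exactly one block $B_i=D_{i+1}\setminus D_i$. By (12), a student $j\in S_{B_i}$ belongs to $Z$ exactly when $j\le i$.

For an up-set $W$, we have $B_i\cap W=D_{i+1}\cap(W\setminus D_i)$, so $f_{i+1}^\alpha(B_i\cap W)\ge0$. Summing over $i$ gives
$$|Z\cap S_W|\ge\alpha|S_W|.$$

It remains to show that all of $Z$ is selected. Let $D$ be a down-set, and suppose $A=B_i\cap D$ is nonempty. Then $D_i\cup A$ is a down-set strictly larger than $D_i$, so $f_i^\alpha(A)<0$. It follows that
$$|Z\cap S_A|\le|\{j\in S_A:j<i\}|+1\le\lceil\alpha|S_A|\rceil\le|Y^*\cap S_A|.$$
Summing over $i$ and cancelling common students gives
$$|(Z\setminus Y^*)\cap S_D|\le|(Y^*\setminus Z)\cap S_D|\quad\text{for every down-set }D.$$
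By Hall's theorem, each student in $Z\setminus Y^*$ can be paired with a distinct student in $Y^*\setminus Z$ whose types are a subset of her own. She can take that student's seat in a rank-maximal matching for $Y^*$. These replacements produce a member of $\mathcal B(x)$ containing the initial segment $Z$. By Lemma 2(a), all of $Z$ is selected. ∎

## 9 Conclusion

When students can hide types and priorities within groups must be respected, balancing every exact type combination carries an unavoidable cost. We bounded this cost through cover times and matched the bound in large markets with independent types and limited reserves. Families closed under adding types, in contrast, keep the full Sun–Yokoo ratio on every instance. Our results concern a single school. It remains open which guarantees survive when students report both types and preferences to several schools.
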